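# Optimal Uniform Scaling Limits in AdamW-Trained Transformers with Arbitrary Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibson and Reisinger showed that an unmasked attention-only transformer with $L$ layers and $H$ heads, trained by AdamW, stays within $\mathcal O(L^{-1}+L^{-1/3}H^{-1/2})$ of a forward–backward system of ODEs, uniformly over its inputs. They left open whether the rate $\mathcal O(L^{-1}+(LH)^{-1/2})$, known for finitely many inputs, also holds uniformly. We prove that it does and that it is optimal. Our bound has sub-Gaussian tails and holds simultaneously for all inputs, sequence lengths and attention masks. Under Blockwise AdamW it is independent of the embedding dimension. It also allows initial weights bounded only in operator norm, at the cost of a factor of order $\sqrt{\log k}$ in the head dimension $k$. Under causal masking, the error in the backpropagated variable of token $j$ out of $N$ carries a factor $\exp(\mathcal O(\sqrt{\log(eN/j)}))$. Lower bounds show that both factors are necessary.

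## 1 Introduction

The infinite-depth limit of a transformer is useful to the extent that it predicts the behaviour of the finite network. A trained network is evaluated on sequences it has never seen, so the approximation should hold for all inputs at once. Gibson and Reisinger [10] proved such an estimate with constants independent of the number of tokens, but with a slower rate in the depth than is known for a fixed input. Our main result, Theorem 4, removes this loss and extends the estimate to masked attention and to a larger class of initialisations. Theorem 6 and Proposition 7 give the corresponding lower bounds.

### 1.1 Setup

An attention head has parameters $\theta=(Q,K,V,O)\in(\mathbb R^{k\times d})^4$. Given an inverse temperature $\beta>0$, put $A=A(\theta)=\beta K^TQ$ and $U=U(\theta)=O^TV$.

A *mask* on $N$ tokens is a matrix $W=(w_{ij})\in[0,1]^{N\times N}$ whose rows sum to one. Unmasked attention corresponds to $w_{ij}=1/N$, and causal attention to $w_{ij}=\mathbf 1_{j\le i}/i$. Sliding windows and additive position biases shared by all heads are further examples. For $X=(x^1,\dots,x^N)\in(\mathbb R^d)^N$, the output of the head at token $i$ is

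$$
f^i(X,\theta)=\sum_{j=1}^Nw_{ij}\,q_{ij}\,Ux^j,\qquad q_{ij}=\frac{e^{z_{ij}}}{\sum_lw_{il}e^{z_{il}}},\qquad z_{ij}=\langle x^j,Ax^i\rangle. \tag{1}
$$

The transformer with input $\boldsymbol y\in(\mathbb R^d)^N$ is

$$
\underline X_0=\boldsymbol y,\qquad \underline X_{r+1}=\underline X_r+\frac1{LH}\sum_{h=1}^Hf(\underline X_r,\theta_r^h),\qquad 0\le r<L. \tag{2}
$$

For $w_{ij}=1/N$ this is the model of [10].

### 1.2 Related Work

Joint depth and width limits were obtained for ResNets in [7] and for transformers in [9], with bounds that require the width to diverge. Chizat [5] showed that independent initialisation also produces averaging across layers. He obtained the rate $L^{-1}+(LH)^{-1/2}$ on a finite training set, with a logarithmic dependence on its size. The subsequent works [3, 4, 11] study the role of the embedding dimension for perceptron blocks, in a parameterisation with larger initial weights than ours. Feng and Lu [8] prove a central limit theorem for trained ResNets of fixed dimension. In their mean-square bound [8, Theorem 3.4], the supremum over inputs is outside the expectation.

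The closest result is [10, Theorem 7]. To our knowledge, it is the best available bound that has the supremum inside the expectation and is independent of $N$. Its proof expands the limiting trajectories in Taylor series on blocks of layers. For trajectories with $n$ derivatives this gives $L^{-n/(2n+1)}H^{-1/2}$, and it is applied with $n=1$.

We borrow three ideas from [10]. Weight decay confines the parameters to a fixed set (see also [19]). Symmetrisation and contraction remove the softmax. Finally, averages over tokens do not increase a supremum. The coupling with independent heads is that of [5, 10], and we organise the contraction argument through the structural rules for Rademacher averages in [2]. Length-independent Rademacher bounds also appear in generalisation theory [17], where the supremum is over weights instead of inputs.

Causal masking is known to amplify the influence of early tokens. Chowdhury [6] computes this effect at initialisation from powers of the Cesàro matrix, and Huan and Yuan [13] study it through a continuous-depth adjoint equation. We quantify its effect on the approximation error of a randomly initialised, trained network. For long training times, [12] gives time-uniform bounds for shallow networks under a decay condition on the loss, while [21] exhibits finite networks that separate from an unstable mean-field trajectory.

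### 1.3 Our Contributions

- Under the assumptions of [10], we improve the uniform rate from $L^{-1}+L^{-1/3}H^{-1/2}$ to $L^{-1}+(LH)^{-1/2}$ (Corollary 5). This closes the gap identified in [10, Section 4], and neither term can be improved (Theorem 6).
- We allow every mask. The bound on the hidden states is unchanged, and the bound on the adjoint variables is multiplied by an explicit weight $e^{cW^T}\mathbf 1$. We prove a lower bound of this form for every $W$.
- For Blockwise AdamW, the dimension-free bound of [10] requires initial weights of bounded Frobenius norm. We require only bounded operator norm, which admits orthogonal initialisation, and we identify the exact worst-case cost as a factor of order $\sqrt{\log k}$.
- The estimate holds with sub-Gaussian tails, for all training steps at once. It depends on the number of steps only through the sum of the step sizes, and exponential growth in this sum cannot be avoided (Proposition 7).

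Notation and the standard inequalities that we use are collected in Appendix A.

## 2 Masked Attention and its Derivatives

For $a\in(\mathbb R^d)^N$, let $|a|\in\mathbb R^N$ be the vector with entries $\|a^i\|$. Put $\|a\|_\infty=\max_i\|a^i\|$ and $\|a\|_1=N^{-1}\sum_i\|a^i\|$. Backpropagation through one head involves the maps

$$
\mathcal K^j(X,a,\theta)=\nabla_{x^j}\sum_i\langle a^i,f^i(X,\theta)\rangle,\qquad 
\mathcal G(X,a,\theta)=\frac1N\nabla_\theta\sum_i\langle a^i,f^i(X,\theta)\rangle .
$$

**Lemma 1.** *With $c_{ij}=\langle a^i,Ux^j-f^i\rangle$, we have*

$$
\mathcal K^j=\sum_iw_{ij}q_{ij}\big(U^Ta^i+c_{ij}Ax^i\big)+\sum_lw_{jl}q_{jl}c_{jl}A^Tx^l. \tag{3}
$$

*Moreover, $\mathcal G=(\beta KG_A,\ \beta QG_A^T,\ OG_U,\ VG_U^T)$, where*

$$
G_A=\frac1N\sum_{i,j}w_{ij}q_{ij}c_{ij}\,x^j(x^i)^T,\qquad G_U=\frac1N\sum_{i,j}w_{ij}q_{ij}\,a^i(x^j)^T .
$$

Fix $R,R_0>0$ and $s\ge1$, and set $R_X=R_0e^{R^2}$. The parameters will remain in the compact, convex and symmetric set

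$$
\mathfrak S=\big\{\theta:\ \|M\|_{\rm op}\le R\text{ and }\|M\|_{\rm F}\le R\sqrt s\text{ for each }M\in\{Q,K,V,O\}\big\}.
$$

When $s=k$, the second constraint follows from the first. Write $P=I+W^T$. Inequalities between vectors are read componentwise.

**Lemma 2.** *For $\theta\in\mathfrak S$ and all $X$, we have $\|f(X,\theta)\|_\infty\le R^2\|X\|_\infty$. Let $\theta,\theta'\in\mathfrak S$ and $\|X\|_\infty,\|X'\|_\infty\le R_X$, and put $\mathsf d=\|X-X'\|_\infty+\|\theta-\theta'\|_{\rm F}$. There is $C=C(\beta,R,R_0)$ such that, for all $a,a'$,*

$$
\begin{aligned}
\|f(X,\theta)-f(X',\theta')\|_\infty&\le C\mathsf d,\\
|\mathcal K(X,a,\theta)-\mathcal K(X',a',\theta')|&\le CP\big(|a-a'|+\mathsf d\,|a|\big),\\
\|\mathcal G(X,a,\theta)-\mathcal G(X',a',\theta')\|_{\rm F}&\le C\big(\|a-a'\|_1+\mathsf d\,\|a\|_1\big).
\end{aligned}
$$

*In particular, $|\mathcal K(X,a,\theta)|\le CP|a|$.*

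The backward pass thus involves the columns of $W$, whose sums need not be bounded in $N$. We account for them through the weights

$$
\omega(c)=e^{cW^T}\mathbf 1\in\mathbb R^N,\qquad c\ge0.
$$

**Lemma 3.** *For every mask, $\omega(c)\ge\mathbf 1$ is non-decreasing in $c$. For $c,c'\ge0$,*

$$
\frac1N\sum_j\omega_j(c)=e^c,\qquad P\omega(c)\le\omega(c+1),\qquad e^{c'P}\omega(c)=e^{c'}\omega(c+c'). \tag{4}
$$

*If $W$ is doubly stochastic, then $\omega(c)=e^c\mathbf 1$. For the causal mask,*

$$
\cosh\sqrt{c\log(N/j)}\ \le\ \omega_j(c)\ \le\ \exp\Big((1+2c)\sqrt{\log(eN/j)}\Big). \tag{5}
$$

These three lemmas are proved in Appendix B.

## 3 Optimal Uniform Scaling Limits in Transformers

**Assumption 1 (Initialisation).** The initial parameters $\theta^h_{r,0}$ are i.i.d. with a law $\pi$ supported in $\mathfrak S$.

### 3.1 The Adjoint Variable

Fix $\Lambda>0$. A *sample* is a tuple $\sigma=(N,W,\boldsymbol y,\ell)$ consisting of a length, a mask, an input with $\|\boldsymbol y\|_\infty\le R_0$, and a differentiable loss $\ell:(\mathbb R^d)^N\to\mathbb R$. We require

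$$
\|N\nabla\ell(X)\|_\infty\le\Lambda,\qquad \|N\nabla\ell(X)-N\nabla\ell(X')\|_\infty\le\Lambda\|X-X'\|_\infty \tag{6}
$$

whenever $\|X\|_\infty,\|X'\|_\infty\le R_X$. Any targets are part of $\ell$. Let $\mathscr D$ be the set of all samples, of all lengths.

The adjoint variable $\underline a_r=N\nabla_{\underline X_r}\ell(\underline X_L)$ satisfies

$$
\underline a_L=N\nabla\ell(\underline X_L),\qquad \underline a_r=\underline a_{r+1}+\frac1{LH}\sum_h\mathcal K(\underline X_r,\underline a_{r+1},\theta^h_r). \tag{7}
$$

The rescaled parameter gradient is $LH\,\nabla_{\theta_r^h}\ell(\underline X_L)=\mathcal G(\underline X_r,\underline a_{r+1},\theta_r^h)$.

### 3.2 Continuous Time Models

Put $t_r=r/L$. We extend the discrete variables to $t\in[0,1]$ by $\bar X_t=\underline X_{\lfloor Lt\rfloor}$ and $\bar a_t=\underline a_{\lceil Lt\rceil}$. A second subscript $\tau$ denotes the training step.

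The limiting model at step $\tau$ is described by maps $\Phi_{t,\tau}:\mathfrak S\to\mathfrak S$, which send the initial value of a head at depth $t$ to its trained value. For each sample,

$$
\begin{aligned}
\dot X_{t,\tau}&=\int f\big(X_{t,\tau},\Phi_{t,\tau}(\vartheta)\big)\,d\pi(\vartheta),& X_{0,\tau}&=\boldsymbol y,\\
\dot a_{t,\tau}&=-\int\mathcal K\big(X_{t,\tau},a_{t,\tau},\Phi_{t,\tau}(\vartheta)\big)\,d\pi(\vartheta),& a_{1,\tau}&=N\nabla\ell(X_{1,\tau}).
\end{aligned}\tag{8}
$$

Without masking, this is the system of [10], with parameter laws $\nu_{t,\tau}=(\Phi_{t,\tau})_\#\pi$.

### 3.3 Parameter Updates

Partition the entries of each of $Q,K,V,O$ into at most $n_{\rm b}$ blocks. Given gradients $g_1,g_2,\dots$, the update on a block $I$ is

$$
\theta_{j,I}=(1-\eta_j\lambda)\theta_{j-1,I}-\eta_j\Upsilon_{j,I},\qquad 
\Upsilon_{j,I}=\frac{\sum_{i\le j}b^{(1)}_{ji}g_{i,I}}{\big(\sum_{i\le j}b^{(2)}_{ji}\|g_{i,I}\|^2\big)^{1/2}+\varepsilon}, \tag{9}
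$$

where $b^{(l)}_{ji}=(1-\beta_l)\beta_l^{j-i}/(1-\beta_l^j)$. Singleton blocks, with $n_{\rm b}=dk$, give AdamW [15]. The choice $n_{\rm b}=1$ gives the Blockwise AdamW of [20] that is used in [10]. Write

$$
B_\beta=\sqrt{\frac{1-\beta_1}{1-\beta_2}},\qquad S_T=\sum_{j=1}^T\eta_j .
$$

**Assumption 2 (Training).** We have $0<\beta_1\le\beta_2<1$, $\varepsilon,\lambda>0$, $\eta_j\in(0,1/\lambda)$ and $R\ge\sqrt{n_{\rm b}}\,B_\beta/\lambda$. Step $j$ uses a deterministic finite batch of samples from $\mathscr D$, which is the same for both models.

Random batches that are independent of the initialisation are covered by conditioning on them.

In the finite network, $(\theta_{r,j}^h)_{j\ge0}$ follows (9), where $g_j$ is the batch average of $\mathcal G(\underline X_{r,j-1},\underline a_{r+1,j-1},\theta^h_{r,j-1})$. In the limit, $(\Phi_{t,j}(\vartheta))_{j\ge0}$ starts at $\vartheta$ and follows (9), where $g_j$ is the batch average of $\mathcal G(X_{t,j-1},a_{t,j-1},\Phi_{t,j-1}(\vartheta))$. Lemma 9 shows that this construction is well posed.

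### 3.4 Main Results

Let $\hat\theta^h_{r,\tau}=\Phi_{t_r,\tau}(\theta^h_{r,0})$ and

$$
D_T=\max_{\tau\le T}\max_{r,h}\|\theta^h_{r,\tau}-\hat\theta^h_{r,\tau}\|_{\rm F}.
$$

We measure the total error by

$$
\mathcal E_c=D_T+\max_{\tau\le T}\ \sup_{\sigma\in\mathscr D}\ \sup_{t\in[0,1]}\ \max_{i\le N}\left(\|\bar X^i_{t,\tau}-X^i_{t,\tau}\|+\frac{\|\bar a^i_{t,\tau}-a^i_{t,\tau}\|}{\omega_i(c)}\right),
$$

where the trajectories and weights are those of the sample $\sigma$.

**Theorem 4.** *Under Assumptions 1 and 2, there is a constant $C=C(\beta,B_\beta,R,R_0,\Lambda)$ with the following property. For all $L,H\ge1$, $T\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal E_C\le C(1+\lambda S_T)\,e^{CS_T/\varepsilon}\left(\frac1L+\sqrt{\frac{\log(es/\delta)}{LH}}\right). \tag{10}
$$

*Moreover, $(\mathbb E\,\mathcal E_C^2)^{1/2}$ is bounded by the right-hand side with $\delta=1$.*

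**Corollary 5.**

*(i) Under the hypotheses of [10, Theorem 7], for almost every realisation of the training data,*

$$
\mathbb E\Big[\max_{\tau\le T}\ \sup_{N\ge1}\ \sup_{\|\boldsymbol y\|_\infty\le R_0}\ \sup_{t}\ \max_i\ \big(\|\bar X^i_{t,\tau}-X^i_{t,\tau}\|^2+\|\bar a^i_{t,\tau}-a^i_{t,\tau}\|^2\big)\Big]\le C'\Big(\frac1{L^2}+\frac1{LH}\Big).
$$

*Here $C'$ is independent of $L$, $H$ and the data. For Blockwise AdamW it is also independent of $d$ and $k$. The same rate holds for the parameter error in [10, Lemma 6].*

*(ii) In the setting of Theorem 4, $\|\bar a_{t,\tau}-a_{t,\tau}\|_1\le e^C\mathcal E_C$ for every mask. For the causal mask,*

$$
\|\bar a^j_{t,\tau}-a^j_{t,\tau}\|\le\exp\Big((1+2C)\sqrt{\log(eN/j)}\Big)\,\mathcal E_C .
$$

**Remark.** Matrices with orthonormal rows have Frobenius norm $\sqrt k$. Under Blockwise AdamW, the assumptions of [10] then force $\lambda\le k^{-1/2}$, and the constants there grow at least exponentially in $k$. Theorem 4 applies with $\lambda$ fixed, $R=\max\{1,B_\beta/\lambda\}$ and $s=k$. The same conclusion holds for ordinary AdamW if $\eta_j$, $\varepsilon$ and $\lambda^{-1}$ are all multiplied by $(dk)^{-1/2}$, because $\sqrt{n_{\rm b}}/\lambda$, $\lambda S_T$ and $S_T/\varepsilon$ are then free of the dimensions.

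We next show that the dependence on $L$, $H$, $s$ and the mask is sharp.

**Theorem 6.**

*(a) For each integer $s\ge1$, there is an instance of Assumptions 1 and 2 with $d=k=s$, $n_{\rm b}=\lambda=R_0=\Lambda=1$ and $R=B_\beta$ such that, for all $L,H$, with probability at least $1/25$,*

$$
\sup_{\sigma\in\mathscr D}\|\bar X_{1,0}-X_{1,0}\|_\infty\ge\frac1{18}\left(\frac1L+\sqrt{\min\Big\{1,\frac{\log(es)}{LH}\Big\}}\right).
$$

*Inputs with a single token suffice. For $s=1$, the initial law satisfies [10, Assumption 1].*

*(b) In the instance with $s=1$, every mask has a sample for which*

$$
\big(\mathbb E\|\bar a^j_{0,0}-a^j_{0,0}\|^2\big)^{1/2}\ge\frac{\omega_j(1/2)-1}{\sqrt{2LH}}\qquad\text{for all }j,L,H .
$$

*(c) Take any instance of Assumptions 1 and 2, any step $\tau$, any sample and any token $i$. Suppose that $f^i(\boldsymbol y,\Phi_{0,\tau}(\vartheta))$ is not $\pi$-almost surely constant. Then there are $c,L_0>0$ such that*

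$$
\sup_t\mathbb E\|\bar X^i_{t,\tau}-X^i_{t,\tau}\|^2\ge\frac c{LH}\qquad\text{whenever }L\ge\max\{L_0,H\}.
$$

By (b) and (5), the unweighted, $N$-independent bound of [10] cannot hold for causal attention, and the exponent in Corollary 5(ii) has the correct order as $N/j\to\infty$. Part (c) shows that the term $(LH)^{-1/2}$ persists after training, outside degenerate cases.

**Proposition 7.** *Let $0<\beta_1\le\beta_2<1$, $0<\varepsilon\le1$, $0<\lambda\le(1-\beta_1)/10$ and $0<\eta_j\le1/(2B_\beta)$. Put $\bar\varepsilon=\max\{\varepsilon,\eta_1,\dots,\eta_T\}$. There is an instance with $d=k=N=1$, a single training sample, and $R,R_0,\Lambda$ independent of $\varepsilon$, such that for all $L\ge8$ and $H\ge1$,*

$$
S_T>\frac{8\,(1+\bar\varepsilon\log 2L)}{1-\beta_1}\quad\Longrightarrow\quad\max_{\tau\le T}|\bar X_{1,\tau}-X_{1,\tau}|\ge\frac14 .
$$

For fixed $s$, Theorem 4 gives convergence as $L\to\infty$ provided that $S_T\le\varepsilon\log L/(4C)$. Hence, for these hyperparameters and step sizes at most $\varepsilon$, the worst-case horizon of validity is of order $\varepsilon\log L$.

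### 3.5 Sketch Proof

The heads $\hat\theta^h_{r,\tau}$ are independent across $(r,h)$, because the limiting model is deterministic. A pathwise stability argument bounds $\mathcal E_C$ in terms of $L^{-1}$ and one random variable $\Delta$. This variable is the largest sampling error made by the independent heads along any limiting trajectory. Masks do not affect the argument over training steps, since the parameter gradient sees only the token average of the adjoint error, and the average of $\omega(c)$ is always $e^c$.

To bound $\Delta$, we symmetrise with random signs $\xi_r^h$. By (1) and (3), both vector fields are built from scalars $\langle v(t_r),M^h_rv'(t_r)\rangle$, where $M$ is $A$ or $U$ and $v,v'$ are Lipschitz paths. The construction uses a bounded number of products, Lipschitz functions and convex combinations. It therefore suffices to treat these scalars.

Summation by parts in the depth gives

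$$
\sup_{v,v'}\Big|\sum_{r,h}\xi_r^h\langle v(t_r),M_r^hv'(t_r)\rangle\Big|\le3\max_{l\le L}\Big\|\sum_{r<l}\sum_h\xi^h_rM_r^h\Big\|_{\rm op}, \tag{11}
$$

where the supremum is over all $1$-Lipschitz paths in the unit ball. The right-hand side does not involve the input. It also keeps the cancellation between all $LH$ heads, which is lost when blocks of layers are estimated separately. Since only matrices appear in it, and no higher-order tensors, a martingale inequality in a Schatten norm bounds its mean by a multiple of $\sqrt{LH\log(es)}$. Appendices C–F give the full proof.

## 4 Conclusion and Future Work

Requiring the large-depth approximation to hold for all inputs and all sequence lengths leaves the rate $L^{-1}+(LH)^{-1/2}$ unchanged. Masks and initialisations of large Frobenius norm enter through explicit factors, each with a corresponding lower bound.

We have not optimised the dependence of $C$ on $R$, which is severe. As in [10], the model has no perceptron or normalisation layers, and the initial law has compact support. An extension to infinite training time, as anticipated in [10], must by Proposition 7 use an additional hypothesis on the limiting dynamics.

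## Appendix A. Background Material

### A.1 Notation & Conventions

The letter $C\ge1$ denotes a constant depending only on $(\beta,B_\beta,R,R_0,\Lambda)$. It may increase from one occurrence to the next, including inside $\omega(C)$ and $E:=e^{CS_T/\varepsilon}$. It is never enlarged within an induction over layers or training steps.

We write $n=LH$, and $\xi$ denotes a vector of independent uniform signs. Every supremum inside an expectation or probability is a supremum of continuous functions of the initial parameters and the signs. It is therefore lower semicontinuous, and hence measurable.

### A.2 Standard Inequalities

**Symmetrisation** [18, Section 2.3]. For independent $Z_1,\dots,Z_n$ and a uniformly bounded class of functions $\varphi$,
$$
\mathbb E\sup_\varphi\Big|\sum_i\big(\varphi(Z_i)-\mathbb E\varphi(Z_i)\big)\Big|\le2\,\mathbb E\sup_\varphi\Big|\sum_i\xi_i\varphi(Z_i)\Big|.
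$$

**Contraction** [14, Theorem 4.12]. If $\mathcal A\subset\mathbb R^n$ is bounded and $\phi$ is $1$-Lipschitz with $\phi(0)=0$, then
$$
\mathbb E\sup_{z\in\mathcal A}\Big|\sum_i\xi_i\phi(z_i)\Big|\le2\,\mathbb E\sup_{z\in\mathcal A}\Big|\sum_i\xi_iz_i\Big|.
$$

**Bounded differences** [16]. Suppose that a function of $n$ independent variables changes by at most $2b/n$ when one variable is changed. With probability at least $1-\delta$, it exceeds its mean by at most $b\sqrt{2\log(1/\delta)/n}$.

**Uniform smoothness** [1, Theorem 1]. For $p\ge2$, the Schatten $p$-norm satisfies
$$
\Big(\tfrac12\|M+M'\|_{S_p}^p+\tfrac12\|M-M'\|_{S_p}^p\Big)^{2/p}\le\|M\|_{S_p}^2+(p-1)\|M'\|_{S_p}^2 .
$$

## Appendix B. Derivatives & Lipschitz Continuity of Attention

**Proof of Lemma 1.** Differentiating (1) gives

$$
\langle a^i,df^i\rangle=\sum_jw_{ij}q_{ij}\big(\langle a^i,U\,dx^j\rangle+\langle a^i,dU\,x^j\rangle+c_{ij}\,dz_{ij}\big),
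$$

where $dz_{ij}=\langle dx^j,Ax^i\rangle+\langle x^j,A\,dx^i\rangle+\langle x^j,dA\,x^i\rangle$. Sum over $i$. The coefficients of $dx^j$, $dA$ and $dU$ are (3), $NG_A$ and $NG_U$, respectively. The chain rule for $A=\beta K^TQ$ and $U=O^TV$ gives the formula for $\mathcal G$. ∎

**Proof of Lemma 2.** The first claim holds because $f^i$ is a convex combination of the vectors $Ux^j$.

Call a function of $(X,\theta)$ *regular* if, on the stated domain, it is bounded by $C$ and changes by at most $C\mathsf d$. Products and convex combinations of regular functions are regular. The matrices $A,U$ are regular in operator norm, so $z_{ij}$ and $e^{z_{ij}}$ are regular. The denominator of $q_{ij}$ is regular and at least $e^{-\beta R^2R_X^2}$. Hence $q_{ij}$ and $f^i$ are regular, which proves the bound on $f$.

Now fix $a$. Both $U^Ta^i$ and $c_{ij}$ equal $\|a^i\|$ times a regular function. By (3), $\mathcal K^j$ equals

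$$
\sum_iw_{ij}\|a^i\|+\|a^j\|=(P|a|)_j
$$

times a regular function. Since $\|uv^T\|_{\rm F}=\|u\|\|v\|$, each of $G_A,G_U$ equals $\|a\|_1$ times a function that is regular in Frobenius norm. The same is true of $\mathcal G$, because $\|MM'\|_{\rm F}\le\|M\|_{\rm op}\|M'\|_{\rm F}$.

This gives the bounds $|\mathcal K|\le CP|a|$ and $\|\mathcal G\|_{\rm F}\le C\|a\|_1$, together with the case $a'=a$ of the lemma. The general case follows because $\mathcal K$ and $\mathcal G$ are linear in $a$. ∎

**Proof of Lemma 3.** The matrix $W^T$ has non-negative entries and satisfies $\mathbf 1^TW^T=\mathbf 1^T$. Also $P\le e^{W^T}$ entrywise, and $e^{c'P}=e^{c'}e^{c'W^T}$. These facts give monotonicity and (4). In the doubly stochastic case, $W^T\mathbf 1=\mathbf 1$.

For the causal mask, $\omega_j(c)=\sum_{m\ge0}c^mh_m/m!$, where

$$
h_m=\big((W^T)^m\mathbf 1\big)_j=\sum_{j\le i_1\le\dots\le i_m\le N}\frac1{i_1\cdots i_m}.
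$$

We have $\log(N/j)\le h_1\le\log(eN/j)$. Expanding $h_1^m$ shows that $h_m\ge h_1^m/m!$. Since $(m!)^2\le(2m)!$, it follows that $\omega_j(c)\ge\cosh\sqrt{ch_1}$.

For $0<z\le1/2$,

$$
h_mz^m\le\sum_{l\ge0}h_lz^l=\prod_{i=j}^N(1-z/i)^{-1}\le e^{2zh_1}.
$$

Hence $\omega_j(c)\le e^{2zh_1+c/z}$. Take $z=1/(2\sqrt{\log(eN/j)})$. ∎

## Appendix C. Stability of AdamW

Versions of the following bounds appear in [19] and [10, Appendix K].

**Lemma 8.** *Let Assumption 2 hold.*

*(i) If $\theta_0\in\mathfrak S$, then for any gradients the iterates (9) satisfy $\theta_j\in\mathfrak S$ and $\theta_j-\theta_{j-1}\in2\eta_j\lambda\,\mathfrak S$.*

*(ii) Consider finitely many pairs of trajectories $(\theta_j),(\theta_j')$ of (9), with $\theta_0=\theta_0'$ in each pair. Let $D_j$ be the maximum of $\|\theta_i-\theta_i'\|_{\rm F}$ over all pairs and all $i\le j$. Suppose that, for some $M,\kappa\ge0$, the gradients of each pair satisfy $\|g_j-g_j'\|_{\rm F}\le M(\kappa+D_{j-1})$ for $1\le j\le T$. Then*
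$$
\kappa+D_T\le\kappa\exp(2B_\beta MS_T/\varepsilon).
$$

**Proof.** The weights $b^{(l)}_{ji}$ sum to one over $i\le j$. Since $\beta_1\le\beta_2$, we have $b_{ji}^{(1)}\le B_\beta^2b_{ji}^{(2)}$.

Fix $j$ and a block $I$. Let $\mathsf m(g)$ be the numerator in (9), and let $\mathsf n(g)$ be the square root in the denominator. Then $\mathsf m$ is linear and $\mathsf n$ is a seminorm. Jensen's inequality gives $\|\mathsf m(g)\|\le B_\beta\,\mathsf n(g)$.

(i) We obtain $\|\Upsilon_{j,I}\|\le B_\beta$. Each of the four matrices of $\Upsilon_j$ therefore has Frobenius norm at most $\sqrt{n_{\rm b}}B_\beta\le\lambda R$, so $\Upsilon_j/\lambda\in\mathfrak S$. Both claims follow from

$$
\theta_j=(1-\eta_j\lambda)\theta_{j-1}+\eta_j\lambda(-\Upsilon_j/\lambda)
$$

and the convexity and symmetry of $\mathfrak S$.

(ii) We have

$$
\|\Upsilon_{j,I}-\Upsilon_{j,I}'\|\le\frac{\|\mathsf m(g-g')\|}{\mathsf n(g)+\varepsilon}+\frac{\|\mathsf m(g')\|\,|\mathsf n(g)-\mathsf n(g')|}{(\mathsf n(g)+\varepsilon)(\mathsf n(g')+\varepsilon)}\le\frac{2B_\beta}\varepsilon\,\mathsf n(g-g').
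$$

Squaring and summing over blocks gives $\|\Upsilon_j-\Upsilon_j'\|_{\rm F}\le2B_\beta\varepsilon^{-1}\max_{i\le j}\|g_i-g_i'\|_{\rm F}$. Therefore

$$
\kappa+D_j\le(1+2B_\beta M\eta_j/\varepsilon)(\kappa+D_{j-1}).
$$

The claim follows since $D_0=0$. ∎

## Appendix D. Well-Posedness & Regularity of the Continuous-Time Model

**Lemma 9.** *The limiting model is uniquely defined, and $(t,\vartheta)\mapsto\Phi_{t,\tau}(\vartheta)$ is continuous with values in $\mathfrak S$. There is a constant $C_0=C_0(\beta,R,R_0,\Lambda)\ge1$ such that, with $\alpha=C_0\,\omega(C_0)$, every sample satisfies*

$$
\|\underline X_{r,\tau}\|_\infty,\ \|X_{t,\tau}\|_\infty\le R_X,\qquad\|\dot X_{t,\tau}\|_\infty\le R^2R_X,\qquad|a_{t,\tau}|,\ |\dot a_{t,\tau}|\le\alpha. \tag{12}
$$

*Moreover, for $\tau\le T$,*

$$
\|\dot X_{t,\tau}-\dot X_{t',\tau}\|_\infty\le CE|t-t'|,\qquad|\dot a_{t,\tau}-\dot a_{t',\tau}|\le CE|t-t'|\,\omega(C). \tag{13}
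$$

**Proof.** Suppose that $\Phi_{\cdot,j}$ is continuous with values in $\mathfrak S$ for all $j\le\tau$, as is the case for $\tau=0$. The forward field in (8) is continuous in $t$, locally Lipschitz in $X$, and bounded in norm by $R^2\|X\|_\infty$. The forward equation therefore has a unique solution, and this solution is bounded by $R_X$. The backward equation is linear with continuous coefficients, so it also has a unique solution. The resulting gradients are continuous in $(t,\vartheta)$. By (9) and Lemma 8(i), $\Phi_{\cdot,\tau+1}$ is continuous with values in $\mathfrak S$, which completes the induction.

The parameters of the finite network also stay in $\mathfrak S$. Hence $\|\underline X_r\|_\infty\le R_0(1+R^2/L)^r\le R_X$.

By (6) and Lemma 2,

$$
|a_t|\le\Lambda\mathbf 1+CP\int_t^1|a_{t'}|\,dt'.
$$

Since $P$ has non-negative entries, we may iterate this inequality to obtain $|a_t|\le\Lambda e^{CP}\mathbf 1$. Together with $|\dot a_t|\le CP|a_t|$ and (4), this proves (12).

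By (4), the mean of the entries of $\alpha$ is at most $C$. Lemma 2 and (12) then show that the gradients at step $j$ and depths $t,t'$ differ by at most

$$
C\big(|t-t'|+\|\Phi_{t,j-1}(\vartheta)-\Phi_{t',j-1}(\vartheta)\|_{\rm F}\big).
$$

Lemma 8(ii) gives $\|\Phi_{t,\tau}(\vartheta)-\Phi_{t',\tau}(\vartheta)\|_{\rm F}\le E|t-t'|$. Inserting this into (8), and using Lemma 2, (12) and (4), proves (13). ∎

## Appendix E. A Maximal Inequality Uniform in the Sample

Put $\chi=(1+\lambda S_T)\sqrt{\log(es)}\ge1$. For a non-empty bounded set $\mathcal A\subset\mathbb R^n$ of arrays $z=(z_r^h)$, define

$$
\mathcal N(\mathcal A)=\sup_{z\in\mathcal A}\max_{r,h}|z_r^h|+\frac1{\chi\sqrt n}\,\mathbb E_\xi\sup_{z\in\mathcal A}\Big|\sum_{r,h}\xi_r^hz_r^h\Big| .
$$

Operations on arrays act entrywise.

**Lemma 10.** *Let $\mathcal A,\mathcal A'$ be such sets, and put $M=\mathcal N(\mathcal A)+\mathcal N(\mathcal A')$.*

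1. *$\mathcal N(\operatorname{conv}\mathcal A)=\mathcal N(\mathcal A)$, $\ \mathcal N(\mathcal A\cup\mathcal A')\le M$ and $\mathcal N(\mathcal A\pm\mathcal A')\le M$.*
2. *If $\phi:\mathbb R\to\mathbb R$ is Lipschitz, then $\mathcal N(\phi(\mathcal A))\le2|\phi(0)|+2\operatorname{Lip}(\phi)\,\mathcal N(\mathcal A)$.*
3. *$\mathcal N(\mathcal A\cdot\mathcal A')\le2M^2$.*

**Proof.** The first item follows from convexity and the triangle inequality. For the second, apply contraction to $\phi-\phi(0)$ and use $\mathbb E|\sum\xi_r^h|\le\sqrt n$.

For the third, let $\phi(x)=\min\{x^2,M^2\}/4$, which is $M/2$-Lipschitz and vanishes at zero. Then $zz'=\phi(z+z')-\phi(z-z')$ for $z\in\mathcal A$ and $z'\in\mathcal A'$. The first two items give the claim. ∎

**Lemma 11.** *Let $M_r^h$ be deterministic matrices with $\|M_r^h\|_{\rm op}\le b$ and $\|M_r^h\|_{\rm F}\le b\sqrt s$. Let $\mathcal V$ be the set of $1$-Lipschitz paths from $[0,1]$ to the unit ball of $\mathbb R^d$. Then*

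$$
\mathbb E_\xi\sup_{v,v'\in\mathcal V}\Big|\sum_{r,h}\xi_r^h\langle v(t_r),M_r^hv'(t_r)\rangle\Big|\le6eb\sqrt{n\log(es)} .
$$

**Proof.** Put $\Sigma_l=\sum_{r<l}\sum_h\xi^h_rM^h_r$, $v_r=v(t_r)$ and $v_r'=v'(t_r)$. Summation by parts writes the sum as

$$
\langle v_{L-1},\Sigma_Lv'_{L-1}\rangle-\sum_{r=1}^{L-1}\big(\langle v_r,\Sigma_rv_r'\rangle-\langle v_{r-1},\Sigma_rv'_{r-1}\rangle\big).
$$

The $r$-th bracket is at most $2\|\Sigma_r\|_{\rm op}/L$ in absolute value. This proves (11).

Take $p=2+\log s$. Then $\|M_r^h\|_{S_p}^p\le b^{p-2}\|M_r^h\|_{\rm F}^2\le b^ps$, so $\|M_r^h\|_{S_p}\le eb$. Apply Jensen's inequality and uniform smoothness to one sign at a time. This gives

$$
\mathbb E\|\Sigma_L\|_{S_p}^2\le(p-1)\sum_{r,h}\|M_r^h\|^2_{S_p}\le e^2b^2n\log(es).
$$

The sequence $\|\Sigma_l\|_{S_p}$ is a submartingale that dominates $\|\Sigma_l\|_{\rm op}$. Doob's $L^2$ inequality yields $\mathbb E\max_l\|\Sigma_l\|_{\rm op}\le2eb\sqrt{n\log(es)}$. ∎

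We now define the sampling errors. For a sample, a step $\tau\le T$ and an interval $J\subset\{0,\dots,L-1\}$, put

$$
\begin{aligned}
Y_J&=\frac1n\sum_{r\in J}\sum_h\big(f(X_{t_r,\tau},\hat\theta^h_{r,\tau})-\dot X_{t_r,\tau}\big),\\
Y'_J&=\frac1n\sum_{r\in J}\sum_h\big(\mathcal K(X_{t_r,\tau},a_{t_r,\tau},\hat\theta^h_{r,\tau})+\dot a_{t_r,\tau}\big).
\end{aligned}
$$

Let $\Delta$ be the least number such that

$$
\|Y_J\|_\infty\le\Delta\quad\text{and}\quad|Y_J'|\le\Delta\,P\alpha \tag{14}
$$

for all $\sigma\in\mathscr D$, all $\tau\le T$ and all $J$.

**Lemma 12.** *With probability at least $1-\delta$,*
$$
\Delta\le C\,\frac{\chi+\sqrt{\log(1/\delta)}}{\sqrt n}.
$$

**Proof.** Let $\mathcal F$ be the class of functions of $(r,\vartheta)$ of the form

$$
\mathbf 1_{r\in J}\,\langle u,f^j\rangle\qquad\text{or}\qquad\mathbf 1_{r\in J}\,\frac{\langle u,\mathcal K^j\rangle}{(P\alpha)_j}. \tag{15}
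$$

Here the fields are evaluated at $(X_{t_r,\tau},a_{t_r,\tau},\Phi_{t_r,\tau}(\vartheta))$. The indices $\sigma,\tau,J,j$ and the unit vector $u\in\mathbb R^d$ are arbitrary. This class is deterministic, and by (8),

$$
\Delta=\sup_{\varphi\in\mathcal F}\Big|\frac1n\sum_{r,h}\big(\varphi(r,\theta_{r,0}^h)-\mathbb E\varphi(r,\theta_{r,0}^h)\big)\Big| .
$$

Fix any realisation of the initial parameters in $\mathfrak S$. Call a set of arrays *controlled* if its value of $\mathcal N$ is at most $C$. We show that the set of arrays $(\varphi(r,\theta^h_{r,0}))_{r,h}$, $\varphi\in\mathcal F$, is controlled.

*Step One: bilinear forms.* Let $M(\cdot)$ be $A(\cdot)$ or $U(\cdot)$, and put $b=\max\{1,\beta\}R^2$. On $\mathfrak S$, the operator and Frobenius norms of $M$ are at most $b$ and $b\sqrt s$.

By Lemma 8(i), the increment $M(\hat\theta^h_{r,j})-M(\hat\theta^h_{r,j-1})$ satisfies the same bounds with $4\eta_j\lambda b$ in place of $b$. For $U$, this follows from

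$$
O_j^TV_j-O_{j-1}^TV_{j-1}=(O_j-O_{j-1})^TV_j+O_{j-1}^T(V_j-V_{j-1}),
$$

and the argument for $A$ is the same.

Write $M(\hat\theta^h_{r,\tau})$ as its initial value plus its increments, and apply Lemma 11 to each term. We obtain

$$
\mathbb E_\xi\max_{\tau\le T}\sup_{v,v'\in\mathcal V}\Big|\sum_{r,h}\xi_r^h\langle v(t_r),M(\hat\theta^h_{r,\tau})v'(t_r)\rangle\Big|\le6eb(1+4\lambda S_T)\sqrt{n\log(es)}\le C\chi\sqrt n .
$$

By (12), the paths $X^i_{\cdot,\tau}/C$ and $a^i_{\cdot,\tau}/\alpha_i$ belong to $\mathcal V$. So does the constant path $u$. Therefore, as $\sigma,\tau,i,j,u$ vary, the arrays

$$
z_{ij},\quad\langle u,UX^j\rangle,\quad\langle u,AX^i\rangle,\quad\langle X^j,Au\rangle,\quad\frac{\langle a^i,UX^j\rangle}{\alpha_i},\quad\frac{\langle a^i,Uu\rangle}{\alpha_i}
$$

form a controlled set.

*Step Two: the forward field.* We apply Lemma 10 a bounded number of times. Let $b'=\beta R^2R_X^2$, so that $|z_{ij}|\le b'$. The arrays $e^{z_{ij}}$ are controlled, by composition with $x\mapsto e^{\min\{x,b'\}}$.

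The weights $w_{il}$ do not depend on $(r,h)$. The denominators $\sum_lw_{il}e^{z_{il}}$ therefore lie in the convex hull of a controlled set, whatever the value of $N$. Their reciprocals are controlled, by composition with $x\mapsto1/\max\{x,e^{-b'}\}$. Taking products shows that the arrays $q_{ij}$ are controlled.

Further products, convex combinations and a difference show that the following arrays are controlled:

$$
\langle u,f^i\rangle=\sum_jw_{ij}q_{ij}\langle u,UX^j\rangle,\qquad
\frac{c_{ij}}{\alpha_i}=\frac{\langle a^i,UX^j\rangle}{\alpha_i}-\sum_lw_{il}q_{il}\frac{\langle a^i,UX^l\rangle}{\alpha_i}.
$$

*Step Three: the backward field.* By (3), $\langle u,\mathcal K^j\rangle=\sum_iw_{ij}\alpha_i\,\psi_{ij}+\alpha_j\psi_j'$, where

$$
\psi_{ij}=q_{ij}\Big(\frac{\langle a^i,Uu\rangle}{\alpha_i}+\frac{c_{ij}}{\alpha_i}\langle u,AX^i\rangle\Big),\qquad
\psi_j'=\sum_lw_{jl}\,q_{jl}\frac{c_{jl}}{\alpha_j}\langle X^l,Au\rangle .
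$$

These arrays are controlled by Steps One and Two and Lemma 10. The coefficients $w_{ij}\alpha_i$ and $\alpha_j$ are non-negative, do not depend on $(r,h)$, and sum to $(P\alpha)_j$. Hence the arrays $\langle u,\mathcal K^j\rangle/(P\alpha)_j$ lie in the convex hull of a controlled set.

*Step Four: conclusion.* A sum over an interval is a difference of two partial sums. Doob's inequality therefore gives $\mathbb E\max_J|\sum_{r\in J}\sum_h\xi_r^h|\le4\sqrt n$, so the arrays $\mathbf 1_{r\in J}$ are controlled. One more product shows that all the arrays (15) form a controlled set.

The constant does not depend on the realisation. Thus $\mathcal F$ is uniformly bounded by $C$, and symmetrisation gives $\mathbb E\Delta\le C\chi/\sqrt n$. Changing one initial head changes $\Delta$ by at most $2C/n$. The bounded differences inequality completes the proof. ∎

## Appendix F. Proofs of Theorem 4 and Corollary 5

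**Proof of Theorem 4.** Fix a realisation of the initial parameters. Put $\kappa=E/L+\Delta$, with $E$ as in (13), and $\kappa_\tau=\kappa+D_\tau$. In the first two steps we fix a sample and a step $\tau\le T$, and omit $\tau$ from the trajectories.

*Step One: hidden states.* By (2) and (8),

$$
\underline X_l-X_{t_l}=Y_{\{0,\dots,l-1\}}+\frac1n\sum_{r<l}\sum_h\big(f(\underline X_r,\theta_r^h)-f(X_{t_r},\hat\theta_r^h)\big)+\sum_{r<l}\int_{t_r}^{t_{r+1}}(\dot X_{t_r}-\dot X_t)\,dt. \tag{16}
$$

We bound the three terms by (14), Lemma 2 and (13), respectively. This gives

$$
\|\underline X_l-X_{t_l}\|_\infty\le C\kappa_\tau+\frac CL\sum_{r<l}\|\underline X_r-X_{t_r}\|_\infty.
$$

The discrete Grönwall lemma yields

$$
\max_l\|\underline X_l-X_{t_l}\|_\infty\le C\kappa_\tau. \tag{17}
$$

*Step Two: adjoint variables.* By (7) and (8),

$$
\begin{aligned}
\underline a_l-a_{t_l}={}&\underline a_L-a_1+Y'_{\{l,\dots,L-1\}}+\sum_{r=l}^{L-1}\int_{t_r}^{t_{r+1}}(\dot a_t-\dot a_{t_r})\,dt\\
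&+\frac1n\sum_{r=l}^{L-1}\sum_h\big(\mathcal K(\underline X_r,\underline a_{r+1},\theta_r^h)-\mathcal K(X_{t_r},a_{t_r},\hat\theta^h_r)\big).
\end{aligned}
$$

The terms on the first line are bounded componentwise by $C\kappa_\tau\omega(C)$. This follows from (6) and (17) for the terminal values, from (14) and (4) for $Y'$, and from (13) for the integrals.

Put $\mathsf e_l=|\underline a_l-a_{t_l}|\in\mathbb R^N$. By (12), $|\underline a_{r+1}-a_{t_r}|\le\mathsf e_{r+1}+\alpha/L$. Lemma 2 and (17) then bound each summand on the second line by $CP(\mathsf e_{r+1}+\kappa_\tau\alpha)$. Consequently,

$$
\mathsf e_l\le\mathsf v+\frac CLP\sum_{r=l+1}^L\mathsf e_r,\qquad\mathsf v=C\kappa_\tau\,\omega(C).
$$

Downward induction gives $\mathsf e_l\le(I+CP/L)^{L-l}\mathsf v\le e^{CP}\mathsf v$. By (4),

$$
|\underline a_l-a_{t_l}|\le C\kappa_\tau\,\omega(C),\qquad\|\underline a_l-a_{t_l}\|_1\le C\kappa_\tau. \tag{18}
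$$

*Step Three: parameters.* The sequences $(\theta^h_{r,j})_j$ and $(\hat\theta^h_{r,j})_j$ follow (9) from the same initial value. Apply Lemma 2, (12), (17) and (18) to each sample of the batch used at step $\tau+1$. The two gradients at that step differ by at most $C(\kappa+D_\tau)$, where $C$ does not depend on $\tau,r,h$. Lemma 8(ii) gives

$$
\kappa+D_T\le\kappa\,e^{CS_T/\varepsilon}.
$$

*Step Four: conclusion.* By (12), passing from the grid to all $t\in[0,1]$ adds at most $C/L$ to (17), and at most $\alpha/L$ to the first bound in (18). Hence, for every realisation,

$$
\mathcal E_C\le Ce^{CS_T/\varepsilon}\big(L^{-1}+\Delta\big).
$$

Lemma 12 gives (10), and integrating the tail bound gives the $L^2$ estimate. Enlarging $C$ is harmless, because $\mathcal E_c$ is non-increasing in $c$. ∎

**Proof of Corollary 5.** (i) In [10], the initial value of each optimiser block has norm at most $1/\lambda$. Our assumptions therefore hold with $s=1$ and $R=\sqrt{n_{\rm b}}B_\beta/\lambda$.

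The loss there is a function $\tilde\ell$ of the empirical measure $m_X$ of the tokens. For $\ell(X)=\tilde\ell(m_X)$, we have $N\nabla_{x^i}\ell(X)=\partial_\mu\tilde\ell(m_X)(x^i)$ [10, Section 3.1]. The $2$-Wasserstein distance between $m_X$ and $m_{X'}$ is at most $\|X-X'\|_\infty$. Thus [10, Assumption 2] gives (6) for every $N$, with $\Lambda=\max\{K(R_X),2\Lambda_\ell(R_X)\}$ in the notation of that assumption.

Condition on the training data and apply Theorem 4. The claim follows because $\omega(C)=e^C\mathbf 1$ for unmasked attention. The Wasserstein distance in [10, Lemma 6] is at most $D_T$, as one sees by coupling $\theta^h_{r,\tau}$ with $\hat\theta^h_{r,\tau}$.

(ii) This follows from (4) and (5). ∎

## Appendix G. Proofs of the Lower Bounds

**Proof of Theorem 6(a).** Under $\pi$, let $Q=K=0$, $V=I$ and $O=\operatorname{diag}(b_1,\dots,b_s)$, where the $b_i$ are independent and uniform on $\{0,1\}$. Take $N=1$, and let the input be the $i$-th basis vector.

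Let $\bar b_{r,i}$ be the average of $b_i$ over the heads of layer $r$, and put $Z_i=L^{-1}\sum_r\bar b_{r,i}$. The $i$-th coordinate of the output is $\Pi_i=\prod_r(1+\bar b_{r,i}/L)$ in the finite model and $e^{1/2}$ in the limit.

On $[0,1]$ we have $\log(1+x)\le x-x^2/4$. Together with Jensen's inequality, this gives

$$
\log\Pi_i\le Z_i-\frac{Z_i^2}{4L}.
$$

As a function of $Z_i\in[0,1]$, the right-hand side has derivative at least $1/2$. Since $\Pi_i\ge1$, we obtain for $\zeta\ge0$ that

$$
Z_i\le\tfrac12-\zeta\quad\Longrightarrow\quad e^{1/2}-\Pi_i\ge\tfrac12-\log\Pi_i\ge\frac1{16L}+\frac\zeta2. \tag{19}
$$

The variable $n(2Z_i-1)$ is a sum of $n$ independent signs. Split them into $m=\min\{n,1+\lfloor\log_{24}s\rfloor\}$ groups, each of size at least $n/(2m)$. A sum of $g$ signs has fourth moment at most $3g^2$. By the Paley–Zygmund inequality and symmetry, it is at most $-\sqrt{g/2}$ with probability at least $1/24$. Requiring this in every group gives

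$$
\mathbb P\Big(Z_i\le\tfrac12-\tfrac14\sqrt{m/n}\Big)\ge24^{-m}\ge\frac1{24s}.
$$

The $Z_i$ are independent, so this event occurs for some $i\le s$ with probability at least $1-e^{-1/24}\ge1/25$. Since $m\ge\min\{n,\log(es)/5\}$ and $8\sqrt5<18$, the claim follows from (19). ∎

**Proof of Theorem 6(b).** Take $s=1$ above and $\ell(X)=N^{-1}\sum_ix^i$. Since $A=0$, formula (3) reduces to $\mathcal K=UW^Ta$. Therefore

$$
\underline a_0=\prod_r(I+\bar b_rW^T/L)\,\mathbf 1,\qquad a_0=\omega(1/2).
$$

With $F=I+W^T/(2L)$, the mean of $\underline a_0$ is $\mu=F^L\mathbf 1$. The signs $\xi_r^h=2b_r^h-1$ satisfy

$$
\mathbb E[\xi_r^h\,\underline a_0]=\frac1{2n}W^TF^{L-1}\mathbf 1\ \ge\ \frac1n\sum_{l=0}^{L-1}\frac{W^T}{2L}F^l\mathbf 1=\frac{\mu-\mathbf 1}n\ \ge\ 0 .
$$

These $n$ signs and the constant function are orthonormal. Bessel's inequality gives

$$
\mathbb E(\underline a_0^j-a_0^j)^2\ge(a_0^j-\mu_j)^2+\frac{(\mu_j-1)^2}n\ge\frac{(a_0^j-1)^2}{2n}. \qquad ∎
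$$

**Proof of Theorem 6(c).** Let $v(t)$ be the trace of the covariance of $f^i(X_{t,\tau},\Phi_{t,\tau}(\vartheta))$ under $\pi$. This function is continuous and $v(0)>0$. Hence $v\ge v(0)/2$ on some interval $[0,t_*]$. For $t_l\le t_*$, independence gives

$$
\mathbb E\|Y^i_{\{0,\dots,l-1\}}\|^2=\frac1{nL}\sum_{r<l}v(t_r)\ge\frac{t_l\,v(0)}{2n}.
$$

Take $T=\tau$. The other two terms in (16) are bounded by $Ct_l(\mathcal E_C+E/L)$. When $H\le L$, Theorem 4 bounds their $L^2$ norm by $C''t_l/\sqrt n$, where $C''$ is independent of $L,H,l$.

Decrease $t_*$ so that $C''\sqrt{t_*}\le\sqrt{v(0)/8}$. For $L\ge2/t_*$, choose $l$ with $t_l\in[t_*/2,t_*]$. The triangle inequality gives

$$
\big(\mathbb E\|\underline X^i_l-X^i_{t_l}\|^2\big)^{1/2}\ge\sqrt{\frac{t_l\,v(0)}{8n}}\ge\frac14\sqrt{\frac{t_*v(0)}n}. \qquad ∎
$$

**Proof of Proposition 7.** Let $g_*=\lambda\varepsilon/(1-\lambda)$, so that $g_*\le\varepsilon$ and $g_*=\lambda(g_*+\varepsilon)$. Take the input $y=1$, with $R_0=1$ and $R=B_\beta/\lambda$. Initialise every head at $(Q,K,V,O)=(0,0,-1,1)$.

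Choose a smooth non-negative loss with

$$
x\ell'(x)=g_*-1-\log x\qquad\text{on }[e^{-8},1].
$$

For example, multiply $(g_*-1)\log x-\frac12\log^2x$ by a fixed smooth cutoff that is compactly supported in $(0,\infty)$, and add a constant. The constant $\Lambda$ can then be chosen independently of $\varepsilon$. Since $N=1$, we have $f=OVx$, and $Q$ and $K$ remain zero.

*Step One: the limit is stationary.* Suppose that $O=-V=1$ at every depth. Then $X_1=e^{-1}$ and $a_tX_t=X_1\ell'(X_1)=g_*$. The gradients in $O$ and $V$ are therefore $-g_*$ and $g_*$. Since $g_*/(g_*+\varepsilon)=\lambda$, the two terms of the update (9) cancel. By induction, $X_{1,\tau}=e^{-1}$ for all $\tau$.

*Step Two: the finite dynamics.* Suppose that all heads have $O=-V=\rho\in[1,2]$. Then $\underline X_L=e^{-z(\rho)}$, where $z(\rho)=-L\log(1-\rho^2/L)$. For $L\ge8$,

$$
\rho^2+\frac1{2L}\le z(\rho)\le8.
$$

The gradients in $O$ and $V$ are $-\Gamma(\rho)$ and $\Gamma(\rho)$ at every head, where

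$$
\Gamma(\rho)=\frac{\rho\,(g_*+z(\rho)-1)}{1-\rho^2/L}\ \ge\ g_*+\rho-1+\frac1{2L}.
$$

The function $\Gamma$ is increasing on $[1,2]$. The heads therefore keep the common form $O=-V=\rho_j$, with $\rho_0=1$. Put $\zeta_j=\rho_j-1+1/(2L)$.

Assume inductively that $1=\rho_0\le\dots\le\rho_{j-1}\le3/2$, and put $G=\Gamma(\rho_{j-1})-g_*\ge\zeta_{j-1}$. All gradient magnitudes so far lie in $[g_*,g_*+G]$. The latest equals $g_*+G$ and has weight $b^{(1)}_{jj}\ge1-\beta_1$. Hence

$$
\frac{\rho_j-\rho_{j-1}}{\eta_j}\ge\frac{g_*+(1-\beta_1)G}{g_*+\varepsilon+G}-\lambda\rho_{j-1}=\frac{(1-\beta_1-\lambda)G}{g_*+\varepsilon+G}-\lambda(\rho_{j-1}-1).
$$

Use $g_*\le\varepsilon$ and $G\ge\zeta_{j-1}$ in the first term, and $\varepsilon+\zeta_{j-1}\le2$ in the second. With $c_0=(1-\beta_1)/4$, we obtain

$$
\frac{\zeta_j-\zeta_{j-1}}{\eta_j}\ge\frac{1-\beta_1-5\lambda}2\cdot\frac{\zeta_{j-1}}{\varepsilon+\zeta_{j-1}}\ge\frac{c_0\,\zeta_{j-1}}{\bar\varepsilon+\zeta_{j-1}}. \tag{20}
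$$

In particular $\rho_j\ge\rho_{j-1}$, so the induction continues until $\rho_j$ first exceeds $3/2$. Throughout, $\rho_j\le\rho_{j-1}+\eta_jB_\beta\le2$.

*Step Three: escape.* Let $\Psi(\zeta)=\zeta+\bar\varepsilon\log\zeta$, which is increasing. Put $h=c_0\eta_j\zeta_{j-1}/(\bar\varepsilon+\zeta_{j-1})$, and note that $h\le\zeta_{j-1}$. By (20) and the inequality $\log(1+x)\ge x/2$ on $[0,1]$,

$$
\Psi(\zeta_j)-\Psi(\zeta_{j-1})\ge h+\frac{\bar\varepsilon h}{2\zeta_{j-1}}\ge\frac{c_0\eta_j}2 .
$$

If $\rho_j\le3/2$ for all $j\le T$, summation gives

$$
\frac{c_0S_T}2\le\Psi(\zeta_T)-\Psi(\zeta_0)\le1+\bar\varepsilon\log2L,
$$

which contradicts the hypothesis on $S_T$. So there is a first $\tau\le T$ with $\rho_\tau\in(3/2,2]$. At that step,

$$
X_{1,\tau}-\bar X_{1,\tau}\ge e^{-1}-e^{-9/4}>\tfrac14. \qquad ∎
$$
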